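\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{{\mathsf{T}}}

\title{Matrix nearness problems, one orbit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
R.~T.~Wang recently proved that a matrix nearness problem with an isotropic divergence and an invariant constraint set is equivalent to a problem on eigenvalues or singular values. We give a direct proof by minimizing over the group before minimizing over the spectrum. For each order of the arguments, one line of equalities produces both the optimal value and a minimizer. The argument needs no auxiliary characterization of isotropy, and it applies to extended-real-valued costs on domains that need not be open. Independently of this proof, we derive the isotropy of all thirteen divergences in Wang's list from a single classical lemma, whose short proof is included.
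\end{abstract}

\maketitle

\section{Introduction}

A matrix nearness problem asks for the point of a set $\cS$ closest to a matrix $A$. When closeness is measured by a divergence $D$, which need not be symmetric, there are two such problems:
\begin{equation}\label{eq:near}
\min_{X\in\cS}D(A,X)\qquad\text{and}\qquad\min_{X\in\cS}D(X,A).
\end{equation}
Wang \cite{Wang} gave a condition on $D$, called isotropy, under which both become problems about vectors. The purpose of this article is to simplify the proof of that theorem.

The idea is already visible in low-rank approximation \cite{EY}. Write the unknown matrix as $X=V\Sigma W^*$, with $V$ and $W$ unitary. A rank constraint restricts $\Sigma$ and leaves $V$ and $W$ free. We may therefore eliminate these two factors first, by moving them onto $A$:
\[
\min_{V,W}\lVert A-V\Sigma W^*\rVert_{\mathsf F}
=\min_{V,W}\lVert V^*AW-\Sigma\rVert_{\mathsf F}
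=\lVert\sigma(A)-\sigma(\Sigma)\rVert_2 .
\]
In the general setting, the analogue of the second equality is exactly the definition of isotropy. The same computation therefore proves the general theorem.

\subsection{Isotropic reduction}

Let a group $\K$ act on a space of matrices so that each $A$ has a canonical form $A_+$, as in the eigenvalue and singular value decompositions. Let $\rho(A)$ be the coordinate vector of $A_+$. A $\K$-invariant divergence is \emph{isotropic} if, for every canonical form $Y$, the function $D(\,\cdot\,,Y)$ attains its minimum over the orbit of $A$ at $A_+$.

\begin{theorem}[Wang's reduction, informally]\label{thm:informal}
Suppose that $D$ is isotropic and $\cS$ is $\K$-invariant, and put $\widehat D(\rho(A),\rho(B))=D(A_+,B_+)$. Replacing $D$, $A$, $\cS$ by $\widehat D$, $\rho(A)$, $\rho(\cS)$ does not change either infimum in \eqref{eq:near}. If $A=U\cdot A_+$, then $U$ carries the canonical form with optimal coordinates to an optimal matrix.
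\end{theorem}

The precise version is Theorem~\ref{thm:main}. It contains every assertion of \cite[Theorems~1.1 and~3.3 and Corollary~3.4]{Wang}.

To our knowledge, Wang's is the only earlier proof for general isotropic divergences. It begins with the equivalence of three formulations of isotropy \cite[Proposition~3.2]{Wang}. It then constructs $\widehat D$ on the Weyl chamber, bounds the optimal value from below and from above, and recovers minimizers in a separate corollary. Along the way it invokes a variational formula for inner products and the structure theory of symmetric spaces. Our proof uses neither of these two results. It replaces the equivalence proposition, the two bounds and the corollary by the two lines \eqref{eq:key1} and \eqref{eq:key2}.

The theorem is formal in nature, and the gain lies in the arrangement of the argument. The individual moves are known. Wang also passes a group element from one argument of $D$ to the other, and also lifts by $U$. The first move is familiar from quotient metrics \cite[Section~3.3]{BBI}. Optimization over one orbit is the basis of Lewis's normal decomposition systems \cite{Lewis} and of Gowda's reduction for linear and distance functions on spectral sets \cite[Sections~2 and~3]{Gowda}, which is the closest precedent for our viewpoint. Related reductions are given by B\`ui, B\`ui and Clason for Bregman proximity operators \cite[Theorems~4.1 and~5.2]{BBC}, and by Noferini and Poloni for unitarily invariant norms \cite[Section~3]{NP}. These results concern particular classes of costs, and we use none of them.

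\subsection{Isotropic divergences}

To apply the theorem one must verify isotropy. Wang does so for thirteen divergences and families \cite[Table~1]{Wang}, using a theorem of Lewis on gradients, the variational formula mentioned above, and several singular value inequalities. In Section~\ref{sec:examples} we obtain all thirteen cases from one lemma of Weyl \cite{Weyl} and Horn \cite{Horn}. That section is not needed for the proof of Theorem~\ref{thm:main}.

\subsection*{Notations and conventions}

The field $\F$ is $\R$ or $\CC$. We write $\mathsf H(\F^n)$, $\mathsf S(\F^n)$ and $\mathsf\Lambda(\F^n)$ for the Hermitian, symmetric and skew-symmetric $n\times n$ matrices. Matrix spaces are regarded as real vector spaces with inner product $\langle X,Y\rangle=\Re\tr(Y^*X)$. The vector $\sigma(X)$ lists the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. In $\F^{m\times n}$ we take $m\ge n$, and $\diag_{m,n}(v)$ is $\diag(v)$ padded with zero rows. Finally, $J=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ and $\inf\varnothing=+\infty$.

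\section{Background on isotropy decompositions}

Table~\ref{tab:decomp} lists the seven representations $\fp$ considered in \cite{Wang}. In a row involving $\F$, the group is orthogonal for $\F=\R$ and unitary for $\F=\CC$. The matrices in the fourth column, with $v\in\R^n$, form a subspace $\fa\subseteq\fp$. The inequalities in the fifth column cut out the closed Weyl chamber $\fa_+\subseteq\fa$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l|l}
$\fp$ & $\K$ & action & $\fa$ & $\fa_+$\\ \hline
$\mathsf H(\F^n)$ & $\mathrm O(n)$, $\mathrm U(n)$ & $UAU^*$ & $\diag(v)$ & $v_1\ge\dots\ge v_n$\\
$\F^{m\times n}$ & $\mathrm O(m)\times\mathrm O(n)$, $\mathrm U(m)\times\mathrm U(n)$ & $UAV^*$ & $\diag_{m,n}(v)$ & $v_1\ge\dots\ge v_n\ge0$\\
$\mathsf S(\CC^n)$ & $\mathrm U(n)$ & $UAU^\tp$ & $\diag(v)$ & $v_1\ge\dots\ge v_n\ge0$\\
$\mathsf\Lambda(\F^{2n})$ & $\mathrm O(2n)$, $\mathrm U(2n)$ & $UAU^\tp$ & $\diag(v)\otimes J$ & $v_1\ge\dots\ge v_n\ge0$
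\end{tabular}
\medskip
\caption{The seven representations and their canonical forms.}
\label{tab:decomp}
\end{table}

\begin{theorem}[Canonical forms]\label{thm:forms}
In each case of Table~\ref{tab:decomp}, every orbit $\K\cdot A$ meets $\fa_+$ in exactly one point, denoted $A_+$.
\end{theorem}

Row by row, existence is the spectral theorem, the singular value decomposition, the Autonne--Takagi factorization \cite{Autonne,Takagi}, and the normal form of a skew-symmetric matrix \cite{MW,Youla}. Uniqueness holds because the action preserves eigenvalues in the first row and singular values in the others.

Theorem~\ref{thm:forms} is what defines $A_+$, so it is needed even to state the reduction. Section~\ref{sec:reduction} uses nothing else about $\fp$. It therefore applies to any representation with this property, including the quaternionic ones.

Fix a linear isomorphism $\iota:\R^r\to\fa$, which is $\rho_0^{-1}$ in the notation of \cite{Wang}, and define $\rho:\fp\to\R^r$ by $\iota\rho(A)=A_+$. A $\K$-invariant set $\cS$ is a union of orbits, so
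\begin{equation}\label{eq:param}
\cS=\K\cdot(\cS\cap\fa_+),\qquad \cS\cap\fa_+=\iota\rho(\cS).
\end{equation}

\section{Reduction via orbits}\label{sec:reduction}

\subsection{Isotropic divergence}

A \emph{divergence} on an open subset $\Omega$ of a Euclidean space is a $C^2$ function $D:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $D(x,x+h)=\frac12g_x(h,h)+o(\lVert h\rVert^2)$, with each $g_x$ positive definite. Isotropy makes sense without these conditions.

\begin{definition}\label{def:iso}
Let $\Omega\subseteq\fp$ be $\K$-invariant. A function $D:\Omega\times\Omega\to[-\infty,\infty]$ is \emph{$\K$-isotropic} if
\begin{align}
D(V\cdot A,V\cdot B)&=D(A,B) &&\text{for all }A,B\in\Omega,\ V\in\K,\label{eq:inv}\\
\min_{V\in\K}D(V\cdot A,Y)&=D(A_+,Y) &&\text{for all }A\in\Omega,\ Y\in\Omega\cap\fa_+.\label{eq:iso}
\end{align}
\end{definition}

For divergences this is \cite[Definition~3.1]{Wang}. The introduction of \cite{Wang} uses, in place of \eqref{eq:iso}, the condition
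\begin{equation}\label{eq:align}
D(A_+,B_+)\le D(A,B)\qquad\text{for all }A,B\in\Omega.
\end{equation}
Its special case for the pairs $(V\cdot A,Y)$ is \eqref{eq:iso}, so the next theorem covers both formulations.

\subsection{Reduced divergence}

\begin{theorem}[Isotropic reduction]\label{thm:main}
Let $\cS\subseteq\Omega\subseteq\fp$ be $\K$-invariant sets, and let $D$ be $\K$-isotropic on $\Omega$.
\begin{enumerate}[\normalfont(i)]
\item Exactly one function $\widehat D$ on $\rho(\Omega)\times\rho(\Omega)$ satisfies $\widehat D(\rho(A),\rho(B))=D(A_+,B_+)$ for all $A,B\in\Omega$. If $\Omega$ is open and $D$ is a divergence, then $\widehat D$ extends to a divergence on an open neighborhood of $\rho(\Omega)$.
\item For every $A\in\Omega$,
\begin{align}
\inf_{X\in\cS}D(A,X)&=\inf_{Y\in\cS\cap\fa_+}D(A_+,Y)=\inf_{v\in\rho(\cS)}\widehat D(\rho(A),v),\label{eq:right}\\
\inf_{X\in\cS}D(X,A)&=\inf_{Y\in\cS\cap\fa_+}D(Y,A_+)=\inf_{v\in\rho(\cS)}\widehat D(v,\rho(A)).\label{eq:left}
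\end{align}
If $A=U\cdot A_+$ with $U\in\K$, and $v_*$ attains the last infimum in either line, then $U\cdot\iota v_*$ attains the first infimum in that line.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $A_+=\iota\rho(A)$, the required identity says precisely that $\widehat D(x,y)=D(\iota x,\iota y)$. If $D$ is a divergence, this formula defines a nonnegative $C^2$ function for $x,y$ in the open set $\iota^{-1}(\Omega)\supseteq\rho(\Omega)$. As $\iota$ is linear and injective, this function vanishes exactly when $x=y$, and its quadratic form $g_{\iota x}(\iota h,\iota h)$ is positive definite.

(ii) Let $A=U\cdot A_+$. For every $Y\in\cS\cap\fa_+$,
\begin{align}
\min_{V\in\K}D(A,V\cdot Y)&=\min_{V\in\K}D(V^{-1}\cdot A,Y)=D(A_+,Y)=D(A,U\cdot Y),\label{eq:key1}\\
\min_{V\in\K}D(V\cdot Y,A)&=\min_{V\in\K}D(U^{-1}V\cdot Y,A_+)=D(Y,A_+)=D(U\cdot Y,A).\label{eq:key2}
\end{align}
In each line, the outer equalities are \eqref{eq:inv} and the middle one is \eqref{eq:iso}. By \eqref{eq:param}, taking the infimum over $Y=\iota v$ with $v\in\rho(\cS)$ gives \eqref{eq:right} and \eqref{eq:left}. At $Y=\iota v_*$, the last equality shows that $U\cdot\iota v_*\in\cS$ attains the infimum.
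\end{proof}

The only intermediate statements, \eqref{eq:key1} and \eqref{eq:key2}, amount to the theorem for the single orbit $\cS=\K\cdot Y$. This case also shows that the hypothesis is necessary: if $D$ satisfies \eqref{eq:inv}, then the first equality of \eqref{eq:right} for $\cS=\K\cdot Y$ is \eqref{eq:iso}.

\section{Examples of isotropic divergences}\label{sec:examples}

We now check \eqref{eq:inv} and \eqref{eq:align} for every entry of \cite[Table~1]{Wang}. We do not repeat the local calculations showing that these functions are divergences, since Theorem~\ref{thm:main}(ii) does not require them. The following lemma and its proof by exterior powers are classical \cite{Weyl,Horn}; see also \cite[Chapter~1]{Simon}.

\begin{lemma}[Weyl--Horn]\label{lem:WH}
Let $X,Y\in\CC^{m\times n}$, let $z_1,\dots,z_n$ be the eigenvalues of $Y^*X$, and put $s_i=\sigma_i(X)\sigma_i(Y)$. Then, for every $p>0$,
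\[
\sum_i|z_i|^p\le\sum_is_i^p,\qquad \sum_i\log(1+|z_i|)\le\sum_i\log(1+s_i).
\]
\end{lemma}

\begin{proof}
Fix $t>0$, and number the eigenvalues so that $z_1,\dots,z_k$ are those of modulus greater than $t$. Their product is an eigenvalue of $\wedge^k(Y^*X)=(\wedge^kY)^*(\wedge^kX)$. The operator norm of $\wedge^kX$ is $\sigma_1(X)\cdots\sigma_k(X)$, and likewise for $Y$. Hence $|z_1\cdots z_k|\le s_1\cdots s_k$, where empty products equal $1$. Writing $\log^+x=\log\max(1,x)$, we get
\[
\sum_i\log^+\frac{|z_i|}t=\log\frac{|z_1\cdots z_k|}{t^k}\le\log\frac{s_1\cdots s_k}{t^k}\le\sum_i\log^+\frac{s_i}t .
\]
Integrate the inequality between the two sums against the weights $w(t)=p^2t^{p-1}$ and $w(t)=(1+t)^{-2}$. This gives the two assertions, because
\[
\int_0^\infty\log^+\Bigl(\frac st\Bigr)w(t)\,dt=\int_0^s\frac1u\int_0^uw(t)\,dt\,du
\]
equals $s^p$ for the first weight and $\log(1+s)$ for the second.
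\end{proof}

In the last three rows of Table~\ref{tab:decomp}, and for positive semidefinite matrices in the first row,
\begin{equation}\label{eq:diag}
Y_+^*X_+=\diag(s_1,s_2,\dots).
\end{equation}
In these cases, $p=1$ gives the inequality of von Neumann \cite{vN} and Fan \cite{Fan},
\begin{equation}\label{eq:trace}
\langle X,Y\rangle\le\langle X_+,Y_+\rangle.
\end{equation}
For Hermitian $X$ and $Y$, adding $cI$ to both changes the two sides equally. Taking $c$ large shows that \eqref{eq:trace} holds on all seven spaces.

\subsection{Bregman and Jensen divergences}

A differentiable convex function $\varphi$ defines
\begin{align*}
D_\varphi(X,Y)&=\varphi(X)-\varphi(Y)-\langle\nabla\varphi(Y),X-Y\rangle,\\
J_\varphi(X,Y)&=\tfrac12\varphi(X)+\tfrac12\varphi(Y)-\varphi\bigl(\tfrac12(X+Y)\bigr).
\end{align*}

\begin{proposition}\label{prop:convex}
Let $\Omega\subseteq\fp$ be open, convex and $\K$-invariant. If $\varphi:\Omega\to\R$ is differentiable, strictly convex and $\K$-invariant, then $D_\varphi$ and $J_\varphi$ are $\K$-isotropic.
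\end{proposition}

The gradient formula \eqref{eq:grad} below goes back to Lewis \cite{Lewis}. Strict convexity allows a quick direct proof.

\begin{proof}
The group acts by linear isometries, so $\nabla\varphi(V\cdot Y)=V\cdot\nabla\varphi(Y)$, and both functions satisfy \eqref{eq:inv}. We claim that, for $Y\in\Omega$ and $G=\nabla\varphi(Y)$,
\begin{equation}\label{eq:grad}
G_+=\nabla\varphi(Y_+),\qquad\langle G,Y\rangle=\langle G_+,Y_+\rangle.
\end{equation}
By equivariance, it suffices to show that $G=G_+$ when $Y=Y_+$. Write $G=V\cdot G_+$. By \eqref{eq:trace},
\[
D_\varphi(V\cdot Y,Y)=\langle G,Y\rangle-\langle G_+,Y\rangle\le0 .
\]
Strict convexity forces $V\cdot Y=Y$. Thus $G_+=\nabla\varphi(V^{-1}\cdot Y)=G$, which proves the claim.

For arbitrary $X,Y\in\Omega$, \eqref{eq:grad} and \eqref{eq:trace} now give
\[
D_\varphi(X,Y)-D_\varphi(X_+,Y_+)=\langle G_+,X_+\rangle-\langle G,X\rangle\ge0 .
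\]
Next, put $M=\frac12(X+Y)$, $N=\frac12(X_++Y_+)$ and $H=\nabla\varphi(M)$. Convexity, \eqref{eq:grad} at $M$, and \eqref{eq:trace} for the pairs $(H,X)$ and $(H,Y)$ give
\begin{align*}
J_\varphi(X,Y)-J_\varphi(X_+,Y_+)&=\varphi(N)-\varphi(M_+)\\
&\ge\langle H_+,N-M_+\rangle=\langle H_+,N\rangle-\langle H,M\rangle\ge0.\qedhere
\end{align*}
\end{proof}

The first seven entries of Wang's list are of this type. The Frobenius, von Neumann, logdet, canonical correlation and spectral hypentropy divergences have the form $D_\varphi$. The $S$-divergence and the quantum Jensen--Shannon divergence have the form $J_\varphi$.

\subsection{Calabi's diastases and other divergences}

Let $0<q<1$, and let $f(z)=\sum_{k\ge1}a_kz^k$ have nonnegative coefficients and converge for $|z|<\mu$. Define
\begin{align*}
C_f(X,Y)&=\tr f(X^*X)+\tr f(Y^*Y)-2\Re\tr f(Y^*X),\\
C_{\mathsf F}(X,Y)&=\tfrac12\log\det(I+X^*X)+\tfrac12\log\det(I+Y^*Y)-\log|\det(I+Y^*X)|,\\
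D_{\mathsf{BW}}(X,Y)&=\tr X+\tr Y-2\tr\bigl[(X^{1/2}YX^{1/2})^{1/2}\bigr],\\
D_{\mathsf Q,q}(X,Y)&=\tfrac{q}{1-q}\tr X+\tr Y-\tfrac1{1-q}\langle X^q,Y^{1-q}\rangle.
\end{align*}
These account for the remaining six entries. The bosonic diastasis is $C_f$ with $f(z)=-\frac12\log(1-z)$, and the quantum Hellinger divergence is $D_{\mathsf Q,1/2}$. For density matrices, the minimum of the Bures distance between unitary orbits was found earlier in \cite{MMPZ}.

\begin{proposition}\label{prop:other}
In the last three rows of Table~\ref{tab:decomp}, $C_f$ is $\K$-isotropic on $\{X\in\fp:\sigma_1(X)^2<\mu\}$, and $C_{\mathsf F}$ is $\K$-isotropic on all of $\fp$, with the value $+\infty$ allowed. In the first row, $D_{\mathsf{BW}}$ and $D_{\mathsf Q,q}$ are $\K$-isotropic on the positive semidefinite cone.
\end{proposition}

\begin{proof}
In each formula the first two terms depend only on $X_+$ and $Y_+$, so only the subtracted term matters. For $C_f$, $C_{\mathsf F}$ and $D_{\mathsf{BW}}$, this term is respectively
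\[
2\sum_ka_k\Re\sum_iz_i^k,\qquad\sum_i\log|1+z_i|,\qquad2\sum_i|z_i|^{1/2},
\]
where the $z_i$ are the eigenvalues of $Y^*X$. The third expression uses that $YX$ and $X^{1/2}YX^{1/2}$ have the same eigenvalues. Acting on $X$ and $Y$ simultaneously conjugates $Y^*X$, so \eqref{eq:inv} holds. By the triangle inequality and Lemma~\ref{lem:WH}, none of the three expressions decreases when the $z_i$ are replaced by the $s_i$. By \eqref{eq:diag}, this is \eqref{eq:align}.

For $D_{\mathsf Q,q}$, matrix powers commute with unitary conjugation, and positive powers preserve the order of nonnegative eigenvalues. Thus \eqref{eq:inv} holds, and \eqref{eq:align} is \eqref{eq:trace} applied to $X^q$ and $Y^{1-q}$.
\end{proof}

\section{Conclusion}

An invariant constraint set is a union of orbits, and isotropy solves the nearness problem on each orbit. Minimizing in that order proves Wang's theorem, together with the formula for the minimizer, directly from the definition. The reduction uses neither openness nor smoothness, so it also applies on closed domains such as the semidefinite cone of Proposition~\ref{prop:other}. What remains in any application is the vector problem, many instances of which are solved in \cite[Section~5]{Wang}.

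\subsection*{AI disclosure} This article was written by an AI system.

\begin{thebibliography}{99}

\bibitem{Autonne}
L.~Autonne.
\newblock Sur les matrices hypohermitiennes et sur les matrices unitaires.
\newblock {\em Ann. Univ. Lyon Nouv. S\'er. I}, 38:1--77, 1915.

\bibitem{BBC}
H.~T. B\`ui, M.~N. B\`ui, and C.~Clason.
\newblock Convex analysis in spectral decomposition systems.
\newblock arXiv:2503.14981, 2025.

\bibitem{BBI}
D.~Burago, Y.~Burago, and S.~Ivanov.
\newblock {\em A course in metric geometry}.
\newblock American Mathematical Society, Providence, RI, 2001.

\bibitem{EY}
C.~Eckart and G.~Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1(3):211--218, 1936.

\bibitem{Fan}
K.~Fan.
\newblock On a theorem of Weyl concerning eigenvalues of linear transformations.~I.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 35:652--655, 1949.

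\bibitem{Gowda}
M.~S. Gowda.
\newblock Optimizing certain combinations of spectral and linear/distance functions over spectral sets.
\newblock arXiv:1902.06640, 2019.

\bibitem{Horn}
A.~Horn.
\newblock On the singular values of a product of completely continuous operators.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 36:374--375, 1950.

\bibitem{Lewis}
A.~S. Lewis.
\newblock Group invariance and convex matrix analysis.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 17(4):927--949, 1996.

\bibitem{MMPZ}
D.~Markham, J.~A. Miszczak, Z.~Pucha{\l}a, and K.~\.Zyczkowski.
\newblock Quantum state discrimination: a geometric approach.
\newblock arXiv:0711.4286, 2007.

\bibitem{MW}
F.~D. Murnaghan and A.~Wintner.
\newblock A canonical form for real matrices under orthogonal transformations.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 17(7):417--420, 1931.

\bibitem{NP}
V.~Noferini and F.~Poloni.
\newblock Matrix nearness problems revisited.
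\newblock arXiv:2610.40313, 2026.

\bibitem{Simon}
B.~Simon.
\newblock {\em Trace ideals and their applications}.
\newblock American Mathematical Society, Providence, RI, second edition, 2005.

\bibitem{Takagi}
T.~Takagi.
\newblock On an algebraic problem related to an analytic theorem of Carath\'eodory and Fej\'er and on an allied theorem of Landau.
\newblock {\em Japan. J. Math.}, 1:83--93, 1924.

\bibitem{vN}
J.~von Neumann.
\newblock Some matrix-inequalities and metrization of matric-space.
\newblock {\em Tomsk Univ. Rev.}, 1:286--300, 1937.

\bibitem{Wang}
R.~T. Wang.
\newblock Matrix nearness problems via Lie algebra.
\newblock arXiv:2611.28046, 2026.

\bibitem{Weyl}
H.~Weyl.
\newblock Inequalities between the two kinds of eigenvalues of a linear transformation.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 35:408--411, 1949.

\bibitem{Youla}
D.~C. Youla.
\newblock A normal form for a matrix under the unitary congruence group.
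\newblock {\em Canad. J. Math.}, 13:694--704, 1961.

\end{thebibliography}
\end{document}
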